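# A Short Proof for Pareto Compatible Approximate Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article is about approximating shortest paths when arcs carry nonnegative vector weights. Hanusse, Ilcinkas and Lentz showed that, with two criteria, their algorithm Frame computes a $(1+\varepsilon)$-Pareto set made only of Pareto optimal paths. It uses $O(\Delta S_\varepsilon\log(\Delta S_\varepsilon))$ unit-cost operations, where $\Delta$ is the maximum degree and $S_\varepsilon$ the output size. Their correctness result extends to every pruning rule with the strong framing property.

We give a shorter, self-contained proof of these statements. We introduce a family of regions of the cost space, called *windows*, and show by a single induction that a window containing a path also contains an output path with the same destination. The approximation ratio and the optimality of the output both follow. The same induction also reproves the approximation guarantee for weak framing rules in any dimension.

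**2012 ACM Subject Classification** Theory of computation → Shortest paths

**Keywords and phrases** Pareto set, multicriteria shortest paths, approximation, framing

## 1 Introduction

### 1.1 Context and Motivation

When routes are compared on several criteria, such as duration and price, the number of optimal trade-offs may be exponential. A natural remedy is to discard, during the search, the paths that are almost as costly as others on every criterion. This raises two difficulties. First, the path replacing a discarded one is extended, the extension may be discarded in turn, and the errors may accumulate. Second, once an optimal path is lost, the paths that it would have eliminated may reach the output.

Hanusse, Ilcinkas and Lentz [5] overcame both difficulties for two criteria by discarding a path only when two kept paths *frame* it. Their analysis follows these two paths along each arc and builds a new frame according to which extensions survive. We show that there is no need to follow them.

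### 1.2 Problem Description and State of the Art

#### 1.2.1 Exact and Approximated Pareto Sets

We are given a finite directed graph $G=(V,E)$, possibly with loops and parallel arcs, a source $s$, and a real $\varepsilon\ge 0$. Each arc $a$ has a weight $w(a)\in\mathbb R_{\ge0}^d$. Paths start at $s$ and may repeat vertices. The *cost* of a path is the sum of its arc weights. In formulas, a path stands for its cost, and vectors are compared coordinate by coordinate.

Let $P$ and $Q$ have the same destination. We say that $Q$ *dominates* $P$ if $Q\le P$, and that it *$(1+\varepsilon)$-covers* $P$ if $Q\le(1+\varepsilon)P$. The two paths are *incomparable* if neither dominates the other. A path is *Pareto optimal* if no path of a different cost dominates it.

A *Pareto set* for a vertex $v$ consists of one path of each Pareto optimal cost at $v$. A *$(1+\varepsilon)$-Pareto set* for $v$ is a set of pairwise incomparable paths to $v$ such that every path to $v$ is $(1+\varepsilon)$-covered by one of them. The task is to output such a set $\mathcal S_v$ for every $v$. The output is *Pareto compatible* if each $\mathcal S_v$ is contained in a Pareto set. We write $S_\varepsilon=\sum_v|\mathcal S_v|$, and $\Delta$ for the maximum out-degree, counting parallel arcs.

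#### 1.2.2 Earlier Work

Exact label-setting algorithms are due to Hansen [4] and Martins [8]. Papadimitriou and Yannakakis [10] proved that small approximate Pareto sets exist, and related their computation to queries asking for a solution inside a box, up to some slack. The approximation schemes of [1, 11] control accumulated errors by rounding on a fine grid. The algorithms PP-A\* [3] and A\*pex [12] instead attach to each label a lower bound on the paths that it represents. None of these analyses concerns Frame. The proof in [5] is the only one that we know for it; we have not been able to consult Lentz's thesis [7].

Our argument borrows several classical ideas. Keeping a subfamily that passes the same tests as the whole family is the principle of representative families [9, 2]. The corner in Lemma 9 is a *local upper bound* in the sense of Klamroth, Lacour and Vanderpooten [6]. Theorem 4(c) rests on the familiar fact that minimizing the sum of the criteria within a box gives a Pareto optimal solution (see [6, Section 2.5]).

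### 1.3 Contributions

We give a new proof of the main result of [5]. The algorithms and the framing properties are those of [5], and are all defined below.

▶ **Theorem 1** ([5, Theorems 12, 14, 16 and 18]). *Let $d=2$, let the weights be nonnegative, and let $\varepsilon\ge0$.*

1. *With any function* `Sample` *having the $\varepsilon$-strong framing property, Meta Rank outputs a $(1+\varepsilon)$-Pareto set for every vertex, and this output is Pareto compatible.*
2. *Sample Frame has this property. The resulting algorithm, Frame, runs in time $O(\Delta S_\varepsilon\log(\Delta S_\varepsilon))$ when arithmetic operations and comparisons have unit cost.*

Our contribution is to restate framing as the condition that certain regions, the windows, are not left empty (Lemma 9). Windows remain windows when an arc weight is subtracted, so this condition passes along arcs with no case analysis. Table 1 shows what is replaced.

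| Statement | Proof in [5] | Proof here |
|---|---|---|
| Invariant along arcs | Two minimal counterexample arguments (Theorem 4, Lemma 13), the second with nested cases | One induction, Theorem 4(a) |
| Approximation ratio | Three-case reduction to weak framing (Proposition 11), then Theorem 4 | One choice of window, Theorem 4(b) |
| Pareto compatibility | Lemma 13 and minimality | One choice of window, Theorem 4(c) |

**Table 1** The two proofs. The middle column uses the numbering of [5].

The compatibility proof in [5] tacitly uses that a kept path framed by other kept paths can be dropped without leaving a discarded path unframed. With windows, this needs no separate argument. We also allow arcs of weight zero, which [5] excludes from its proofs and discusses in its conclusion.

No result from the literature is used, apart from standard bounds for heaps and balanced search trees. We reprove the weak framing theorem of [5] (Corollary 6), but we do not revisit its algorithm Sector.

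## 2 Preliminaries

**Notations.** We set $\lambda=1+\varepsilon$. The *rank* of $x\in\mathbb R^d$ is $\operatorname{rank}(x)=\sum_i x_i$. The path $P$ followed by the arc $a$ is written $P\cdot a$. A region of $\mathbb R^d$ *meets* a set of paths if it contains one of them.

**Windows.** Fix a function $h:\mathbb R^d\to\mathbb R$ that is a maximum of finitely many linear forms, all with coefficients in $[1/\lambda,1]$. It is continuous and strictly increasing in each coordinate. The bounds on the coefficients give, for all $b\in\mathbb R^d$ and $x\ge0$,
$$h(b-x)\ge h(b)-\operatorname{rank}(x),\tag{1}$$
$$h(x)\le\operatorname{rank}(x)\le h(\lambda x).\tag{2}$$

▶ **Definition 2** (Window). *A* window *is a region*
$$W(b,t)=\{x\in\mathbb R^d:\ x\le b,\ \operatorname{rank}(x)\le t\},\qquad\text{where } b\in\mathbb R^d \text{ and } t\le h(b).$$

In the plane, this is the quadrant below $b$ with its corner cut off by the line of rank $t$. The condition $t\le h(b)$ asks that the cut be long enough.

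## 3 General Algorithms

### 3.1 Reminder on Meta Rank

Meta Rank explores paths by increasing rank. It leaves the pruning to a function `Sample`, which receives a batch $\mathcal R$ of new paths and the set $\mathcal S$ of paths already kept at their destination, and returns a subset $\mathcal R'\subseteq\mathcal R$.

> **Algorithm 1** Meta Rank
>
> 1. $\mathcal T\leftarrow\{\text{the empty path}\}$; every $\mathcal S_v$ is initially empty.
> 2. While $\mathcal T\neq\emptyset$:
>    - choose a path of minimum rank in $\mathcal T$, and let $r$ be its rank and $v$ its destination;
>    - remove from $\mathcal T$ the set $\mathcal R$ of all its paths of rank $r$ and destination $v$;
>    - $\mathcal R'\leftarrow\texttt{Sample}(\mathcal R,\mathcal S_v)$ and $\mathcal S_v\leftarrow\mathcal S_v\cup\mathcal R'$;
>    - add $P\cdot a$ to $\mathcal T$ for every $P\in\mathcal R'$ and every arc $a$ leaving $v$.

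When all arcs have positive rank, each pair $(r,v)$ is treated at most once, and this is Algorithm 2 of [5]. A path is a *candidate* if it enters $\mathcal T$, and is *kept* if it enters some $\mathcal S_v$. Since $r$ never decreases, every call $\texttt{Sample}(\mathcal R,\mathcal S)$ satisfies:

$(\ast)$ *The paths of $\mathcal S$ have rank at most $r$, and they include every path of rank less than $r$ that is ever kept at $v$.*

### 3.2 Elimination Criterion

▶ **Definition 3** (Safe subset). *In a call* $\texttt{Sample}(\mathcal R,\mathcal S)$*, a subset $\mathcal R'\subseteq\mathcal R$ is* safe *if every window that meets $\mathcal R$ also meets $\mathcal S\cup\mathcal R'$.*

▶ **Theorem 4.** *Assume that every call returns a safe subset $\mathcal R'$ such that the paths of $\mathcal S\cup\mathcal R'$ are pairwise incomparable. Then Meta Rank terminates, and for every vertex $v$:*

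*(a) every window containing a path to $v$ meets $\mathcal S_v$;*

*(b) $\mathcal S_v$ is a $(1+\varepsilon)$-Pareto set;*

*(c) if every returned $\mathcal R'$ is an inclusion-minimal safe subset, then $\mathcal S_v$ is contained in a Pareto set.*

**Proof.** All prefixes of a kept path are kept, and two prefixes with the same destination are comparable. So kept paths repeat no vertex, and there are finitely many candidates. Each enters $\mathcal T$ only once, hence the algorithm terminates and each candidate belongs to some batch.

(a) Let $P\in W(b,t)$ be a path to $v$. We use induction on its number of arcs. By safety, it is enough to find a candidate with destination $v$ in $W(b,t)$. If $P$ is empty, it is one. Otherwise $P=P'\cdot a$, and $P'$ lies in
$$W\big(b-w(a),\ t-\operatorname{rank}(w(a))\big),$$
which is a window by (1). By induction, this window contains a kept path $Q$ with the same destination as $P'$. Then $Q\cdot a$ is a candidate in $W(b,t)$.

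(b) A path $P$ to $v$ lies in $W(\lambda P,\operatorname{rank}(P))$, which is a window by (2). By (a), some $Q\in\mathcal S_v$ satisfies $Q\le\lambda P$.

(c) Let $P$ be kept at $v$ by a call on $(\mathcal R,\mathcal S)$ returning $\mathcal R'$. Since $\mathcal R'$ is safe and $\mathcal R'\setminus\{P\}$ is not, some window $W(b,t)$ contains $P$ and does not meet $\mathcal S$. Suppose that a path $Y$ of a different cost dominates $P$. Then $Y\le b$ and $\operatorname{rank}(Y)<\operatorname{rank}(P)\le t$, so $W(b,\operatorname{rank}(Y))$ is a window containing $Y$. By (a), it contains a path kept at $v$. That path belongs to $\mathcal S$ by $(\ast)$, and it lies in $W(b,t)$, a contradiction. Thus the paths of $\mathcal S_v$ are Pareto optimal, and their costs are distinct. ◀

### 3.3 Weak Framing

This subsection is not needed for Theorem 1.

▶ **Definition 5** ($\varepsilon$-Weak framing property [5]). `Sample` *has this property if, in every call, the paths of $\mathcal S\cup\mathcal R'$ are pairwise incomparable and the following holds. For each $P\in\mathcal R\setminus\mathcal R'$ and each index $i$, some $Q\in\mathcal S\cup\mathcal R'$ satisfies $Q_i\le\lambda P_i$ and $Q_j\le P_j$ for all $j\ne i$.*

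▶ **Corollary 6** ([5, Theorem 4]). *In any dimension, if* `Sample` *has the $\varepsilon$-weak framing property, then Meta Rank outputs a $(1+\varepsilon)$-Pareto set for every vertex.*

**Proof.** Take $h(b)=\operatorname{rank}(b)/\lambda$. If $P\in\mathcal R\setminus\mathcal R'$ lies in a window $W(b,t)$, then $\operatorname{rank}(\lambda P)\le\operatorname{rank}(b)$, so $\lambda P_i\le b_i$ for some $i$. The path $Q$ given for this index satisfies $Q\le b$, and $\operatorname{rank}(Q)\le \operatorname{rank}(P)\le t$ by $(\ast)$. So $\mathcal R'$ is safe, and Theorem 4(b) applies. ◀

## 4 Frame (dimension 2)

From now on, $d=2$ and
$$h(b)=\max\{\,b_1+b_2/\lambda,\ \ b_1/\lambda+b_2\,\}.$$

### 4.1 Elimination Criterion

▶ **Definition 7** (Frame [5]). *Two paths $A,B$, possibly equal and both of rank at most $\operatorname{rank}(P)$,* frame *$P$ if*
$$A_1\le P_1,\qquad B_2\le P_2,\qquad h(B_1,A_2)\le\operatorname{rank}(P).$$
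*A set frames $P$ if it contains such paths $A$ and $B$.*

In [5], the last condition is written as the two inequalities $A_2\le\lambda(\operatorname{rank}(P)-B_1)$ and $B_1\le\lambda(\operatorname{rank}(P)-A_2)$. By (2), if $A$ dominates $P$, then the pair $A,A$ frames $P$.

▶ **Definition 8** ($\varepsilon$-Strong framing property [5]). `Sample` *has this property if, in every call:*

- *$\mathcal S\cup\mathcal R'$ frames every path of $\mathcal R\setminus\mathcal R'$;*
- *no proper subset of $\mathcal R'$ satisfies the previous condition;*
- *the paths of $\mathcal S\cup\mathcal R'$ are pairwise incomparable.*

### 4.2 Pareto Compatible Property

It remains to observe that framing and safety are the same condition.

▶ **Lemma 9.** *Let $P$ be a path and $\mathcal F$ a finite set of paths with the same destination as $P$ and of rank at most $\operatorname{rank}(P)$. Then $\mathcal F$ frames $P$ if and only if every window containing $P$ meets $\mathcal F$.*

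**Proof.** Let $A,B\in\mathcal F$ frame $P$, and let $W(b,t)$ be a window containing $P$. Both paths have rank at most $t$, and $A_1\le b_1$, $B_2\le b_2$. If neither lies in the window, then $A_2>b_2$ and $B_1>b_1$. This gives the contradiction
$$t\le h(b)<h(B_1,A_2)\le\operatorname{rank}(P)\le t.$$

Conversely, suppose that $\mathcal F$ does not frame $P$. Define a corner $c$ by
$$c_1=\min\{B_1: B\in\mathcal F,\ B_2\le P_2\},\qquad c_2=\min\{A_2: A\in\mathcal F,\ A_1\le P_1\},$$
where $\min\emptyset=\infty$, and $h(c)=\infty$ if a coordinate is infinite. The absence of a frame gives $h(c)>\operatorname{rank}(P)$. It also implies that no path of $\mathcal F$ dominates $P$, so $c_1>P_1$ and $c_2>P_2$. By continuity, there is a point $b\in\mathbb R^2$ with $P_i\le b_i<c_i$ for $i=1,2$ and $h(b)\ge\operatorname{rank}(P)$.

The window $W(b,\operatorname{rank}(P))$ contains $P$. Any $Q\in\mathcal F$ has $Q_1\le P_1$ or $Q_2\le P_2$, because of its rank. Hence $Q_2\ge c_2$ or $Q_1\ge c_1$, and $Q$ is outside this window. ◀

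▶ **Theorem 10.** *If* `Sample` *has the $\varepsilon$-strong framing property, then Meta Rank outputs a $(1+\varepsilon)$-Pareto set for every vertex, and this output is Pareto compatible.*

**Proof.** By $(\ast)$ and Lemma 9, a subset of $\mathcal R$ satisfies the first condition of Definition 8 exactly when it is safe. So every call returns a minimal safe subset, and Theorem 4 applies. ◀

This is the first part of Theorem 1.

### 4.3 Frame Algorithm

Frame is Meta Rank with the following function as `Sample`.

> **Algorithm 2** Sample Frame
>
> **Input:** paths $\mathcal R$ of rank $r$, and pairwise incomparable paths $\mathcal S$ of rank at most $r$, all with the same destination.
>
> 1. Remove from $\mathcal R$ the paths dominated by a path of $\mathcal S$, and retain only one path of each remaining cost.
> 2. Let $\mathcal L$ be the list of the paths of $\mathcal S\cup\mathcal R$, ordered by first coordinate.
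> 3. Examine each $P\in\mathcal R$ in this order. If $P$ has a predecessor $A$ and a successor $B$ in the current list $\mathcal L$, and $h(B_1,A_2)\le r$, then delete $P$ from $\mathcal L$.
> 4. Return the set $\mathcal R'$ of paths of $\mathcal R$ that remain in $\mathcal L$.

This is the procedure of [5, Section 4.3], written as one scan, with the removal of equal costs made explicit. There, the scan is run separately between consecutive paths $A,B$ of $\mathcal S$, after replacing them by $(r-A_2,A_2)$ and $(B_1,r-B_1)$. The replacement preserves $A_2$ and $B_1$, so it changes no test.

▶ **Theorem 11.** *Sample Frame has the $\varepsilon$-strong framing property.*

**Proof.** *Incomparability.* Paths of rank $r$ with distinct costs are incomparable, and a path of $\mathcal R$ can dominate a path of $\mathcal S$ only if their costs are equal. So after Step 1, the paths of $\mathcal S\cup\mathcal R$ are pairwise incomparable. In particular, the next call at this vertex receives a valid input. Along $\mathcal L$, first coordinates strictly increase and second coordinates strictly decrease.

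*Framing.* The two ends of $\mathcal L$ are never deleted. So a path $P$ deleted in Step 3 lies between two paths $A,B$ that are consecutive in the final list, and $A_1\le P_1$, $B_2\le P_2$. The last path deleted between $A$ and $B$ had them as neighbors, hence $h(B_1,A_2)\le r$. Thus $A,B$ frame $P$. A path removed in Step 1 is either dominated by a path of $\mathcal S$ or has the same cost as a path examined in Step 3, so it is framed too.

*Minimality.* Suppose that $P\in\mathcal R'$ is framed by $A^*,B^*\in(\mathcal S\cup\mathcal R')\setminus\{P\}$. When $P$ was examined, $A^*$ was before it in $\mathcal L$ and $B^*$ was after it. So $P$ had neighbors $A,B$ with $A_2\le A_2^*$ and $B_1\le B_1^*$. Then $h(B_1,A_2)\le h(B_1^*,A_2^*)\le r$, and $P$ would have been deleted. Hence no subset of $\mathcal R'$ that omits $P$ satisfies the first condition of Definition 8. ◀

▶ **Theorem 12.** *If the graph is given by adjacency lists, and arithmetic operations and comparisons have unit cost, then Frame runs in time $O(\Delta S_\varepsilon\log(\Delta S_\varepsilon))$. (The time is constant when $\Delta S_\varepsilon\le1$.)*

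**Proof.** Every nonempty candidate extends a kept path by one arc, so there are at most $N=1+\Delta S_\varepsilon$ candidates. Each is represented by its cost, its last arc and a pointer to its prefix.

We store $\mathcal T$ in a heap ordered lexicographically by rank, destination and first coordinate. Each batch is then extracted in sorted order, with equal costs consecutive. We store each $\mathcal S_v$ in a balanced search tree ordered by first coordinate, created when $v$ is first reached.

Step 1 needs one search per path $P$, since $P$ is dominated by a path of $\mathcal S_v$ exactly when it is dominated by the last one whose first coordinate is at most $P_1$. Step 2 inserts the remaining paths of the batch into the tree, which then represents $\mathcal L$. Step 3 needs two neighbor searches and at most one deletion per path. Each candidate therefore causes $O(1)$ operations on structures of size at most $N$, and the total time is $O(N\log N)$. ◀

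Theorems 11 and 12 give the second part of Theorem 1.

## 5 Conclusion

The correctness of Frame comes down to two facts: framing is the same as leaving no window empty, and a window translated backwards along an arc is still a window. Within the correctness proof for strong framing rules, only Lemma 9 uses the dimension. Theorem 4(c) therefore gives a sufficient condition for Pareto compatibility with $d\ge3$ criteria, a case raised in [5]. We have not shown that minimal safe subsets can be found there within a comparable time bound, or that they discard many paths. We leave both questions open.
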